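# Branching feature bisimulation product by product: short proofs and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belder, ter Beek and de Vink state two main theorems on feature transition systems (FTS) with finitely many features. The first says that two states are branching feature bisimilar iff they are branching bisimilar in every product. We derive it, in full, from a single equivalence between transfer conditions. The second says that their refinement algorithm turns a finite FTS into a coherent branching feature bisimilar FTS with the fewest states. The same equivalence gives a short proof that the output is coherently bisimilar to the input. The minimality claim, however, is false: for each $n\ge3$ there is an input on which every run returns at least $n$ states, while two suffice. We prove a corrected statement: for a finite FTS, the minimum is attained by a smallest closed cover, which can be found by exhaustive search.

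## 1 Introduction

A feature transition system [4] describes all products of a software product line in one model, by guarding each transition with a condition on features. To reduce such a model before verification, one needs an equivalence that respects the behavior of every product. Belder, ter Beek and de Vink [1] obtained one by extending branching bisimulation [5] to FTS. Their *projection theorem* [1, Thm. 6] identifies it with branching bisimilarity in all products. They also adapted the algorithm of Groote and Vaandrager [6] to a restricted, *coherent* form of the relation. Their *minimization theorem* [1, Thm. 12] asserts that the output is coherently bisimilar to the input, and that no smaller FTS is.

Our proofs rest on one observation: a symmetric relation is a branching feature bisimulation exactly when each of its slices, one per product, is a branching bisimulation. The projection theorem follows in a few lines. For coherent bisimulation, the observation removes feature expressions from the relation altogether. The bisimilarity half of the minimization theorem then amounts to checking the membership relation between states and blocks.

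We do not prove the minimization theorem as stated, because its minimality half is false. It already fails for an FTS with four states, one feature and no silent steps. We show instead that, for a finite FTS, a smallest *closed cover* yields a minimal coherently bisimilar FTS. This characterization leads to an exponential search, and we make no claim of efficiency. No result of [1] is used in our proofs.

Slices, and the choice of one matching path per product, already occur in the proof of [1, Thm. 6]. That proof makes two separate verifications, each with indexed families of paths and formulas. Our simplification is to isolate one equivalence that serves for both, and for the coherent case as well. For strong bisimulation, Beohar, König, Küpper and Silva [2, Thm. 3] prove a corresponding link between lattice-valued bisimulations and families of ordinary ones.

Closed covers go back to the work of Paull and Unger on incompletely specified machines [7]. Zhang and Shell [8] use such covers to correct minimization methods for combinatorial filters, where they also show that a state may have to lie in several blocks. Our corrected theorem adapts this idea to products and silent steps, with transitions between blocks defined as in the $\forall$-quotient of Bustan and Grumberg [3]. We know of no earlier report of the error in [1].

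Section 2 fixes notation for branching bisimulation, and Section 3 proves the projection theorem. Section 4 contains the positive results on minimization. The counterexamples are in Section 5, and Section 6 concludes.

## 2 Branching bisimulation on labeled transition systems

A labeled transition system (LTS) has a set of states, an initial state, and transitions $s\xrightarrow{\alpha}s'$, where $\alpha$ is a visible action or the silent action $\tau$. We write $s\Longrightarrow s'$ for a possibly empty path of $\tau$-transitions. We write $s\xrightarrow{(\alpha)}s'$ if $s\xrightarrow{\alpha}s'$, or if $\alpha=\tau$ and $s=s'$.

**Definition 2.1.** A symmetric relation $R$ on states is a *branching bisimulation* if, whenever $R(s,t)$ and $s\xrightarrow{\alpha}s'$, there is a *match*
$$t\Longrightarrow\hat t\xrightarrow{(\alpha)}t'\qquad\text{with } R(s,\hat t)\text{ and }R(s',t').$$
Two states are *branching bisimilar* if some branching bisimulation relates them.

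A union of branching bisimulations is again one, so branching bisimilarity is itself a branching bisimulation.

For two LTS with state sets $S$ and $T$, we call $Z\subseteq S\times T$ a branching bisimulation *between* them if $Z\cup Z^{-1}$ is one on their disjoint union. If $R$ is a branching bisimulation on this union and $X\subseteq S$ is closed under transitions, then $R\cap(X\times T)$ is a branching bisimulation between the two. Indeed, a match involves only states reachable from the related pair.

## 3 Branching bisimulation on feature transition systems

Fix a finite set $\mathcal F$ of features and a non-empty set $\mathcal P\subseteq 2^{\mathcal F}$ of products. A *feature expression* is a Boolean formula over $\mathcal F$. The expression $\chi(P)$ is satisfied by the product $P$ only. Implications between expressions are read over $\mathcal P$. Inside relations, we identify expressions that are satisfied by the same products.

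**Definition 3.1.** An FTS $\mathcal S=(S,\theta,s_*)$ has states $S$, an initial state $s_*$, and a feature expression $\theta(s,\alpha,s')$ for all states $s,s'$ and actions $\alpha$. Its *projection* $\mathcal S_P$ is the LTS on $S$ with $s\xrightarrow{\alpha}_P s'$ iff $P\models\theta(s,\alpha,s')$. Branching bisimilarity in $\mathcal S_P$ is denoted by $\simeq_P$.

We write $s\xrightarrow{\alpha|\psi}s'$ if $\psi=\theta(s,\alpha,s')$ is satisfiable. The notation $s\xrightarrow{(\alpha|\psi)}s'$ also allows $\alpha=\tau$, $s=s'$ and $\psi=\mathit{true}$. We write $s\overset{\eta}{\Longrightarrow}s'$ for a possibly empty $\tau$-path whose constraints have the satisfiable conjunction $\eta$. The next definition is [1, Def. 4(b,c)], with names for its ingredients.

**Definition 3.2.** Let $R$ be a symmetric set of triples $(s,\varphi,t)$ of a state, an expression and a state. An *answer* of $t$ to a transition $s\xrightarrow{\alpha|\psi}s'$ consists of
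$$t\overset{\eta}{\Longrightarrow}\hat t\xrightarrow{(\alpha|\xi)}t',\qquad R(s,\kappa,\hat t),\qquad R(s',\kappa',t').$$
Its *guard* is $\eta\wedge\xi\wedge\kappa\wedge\kappa'$.

The relation $R$ is a *branching feature bisimulation* if, whenever $R(s,\varphi,t)$ and $s\xrightarrow{\alpha|\psi}s'$, there are finitely many answers of $t$ such that $\varphi\wedge\psi$ implies the disjunction of their guards. We write $s\simeq_{bf}t$ if $R(s,\mathit{true},t)$ for some such $R$.

The *slice* of $R$ at $P$ is $R_P=\{(s,t)\mid R(s,\varphi,t)\text{ for some }\varphi\text{ with }P\models\varphi\}$.

**Lemma 3.3.** *A symmetric $R$ is a branching feature bisimulation iff $R_P$ is a branching bisimulation on $\mathcal S_P$ for every $P\in\mathcal P$.*

*Proof.* Fix $R(s,\varphi,t)$ and $s\xrightarrow{\alpha|\psi}s'$. As $\mathcal P$ is finite, the condition of Definition 3.2 says that each $P\models\varphi\wedge\psi$ satisfies the guard of some answer. By the definitions of $\mathcal S_P$ and $R_P$, the product $P$ satisfies such a guard iff there are $\hat t,t'$ with
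$$t\Longrightarrow_P\hat t\xrightarrow{(\alpha)}_P t',\qquad R_P(s,\hat t),\qquad R_P(s',t').$$
This is the match of Definition 2.1. As the triple and the transition vary, it is demanded precisely when $R_P(s,t)$ and $s\xrightarrow{\alpha}_P s'$. ∎

**Theorem 3.4** (projection theorem). *For states $s,t$ of any FTS, $s\simeq_{bf}t$ iff $s\simeq_P t$ for all $P\in\mathcal P$.*

*Proof.* If a branching feature bisimulation contains $(s,\mathit{true},t)$, each of its slices relates $s$ and $t$, so $s\simeq_P t$ by Lemma 3.3.

Conversely, let $R(u,\varphi,v)$ mean that $u\simeq_P v$ for all $P\models\varphi$. Taking $\varphi=\chi(P)$ shows that the slice $R_P$ is all of $\simeq_P$. So $R$ is a branching feature bisimulation by Lemma 3.3, and $R(s,\mathit{true},t)$ holds by assumption. ∎

## 4 Minimization modulo coherent bisimulation

From now on $\mathcal S$ is *finite*, meaning that it has finitely many states and the alphabet of actions is finite. As in [1], size is the number of states. Let $S^P$ be the set of states reachable from $s_*$ in $\mathcal S_P$, and put $B^P=B\cap S^P$ for $B\subseteq S$. Let $\varrho(s)$ be an expression with $P\models\varrho(s)$ iff $s\in S^P$.

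**Definition 4.1** ([1, Def. 4(d)]). Let $\mathcal T$ be an FTS with states $T$ and initial state $t_*$. We write $\mathcal S\simeq_{cbf}\mathcal T$ if some branching feature bisimulation $R$ on the disjoint union has $R(s_*,\mathit{true},t_*)$ and is *coherent*: whenever $R(s,\varphi,t)$ with $s\in S$ and $t\in T$, the expression $\varrho(s)$ implies $\varphi$.

The requirement on the initial states is left implicit in [1]. Note that coherence refers to reachability in $\mathcal S$ only.

Call a relation $Z\subseteq S\times T$ a *witness* if it contains $(s_*,t_*)$ and, for every $P$, the relation $Z^P=Z\cap(S^P\times T)$ is a branching bisimulation between $\mathcal S_P$ and $\mathcal T_P$.

**Lemma 4.2.** *$\mathcal S\simeq_{cbf}\mathcal T$ iff there is a witness.*

*Proof.* Given a witness $Z$, take the triples $(s,\varrho(s),t)$ with $Z(s,t)$, together with their mirror images. This relation is coherent and contains $(s_*,\mathit{true},t_*)$. Its slices are the symmetric closures of the $Z^P$, so Lemma 3.3 applies.

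Given $R$ as in Definition 4.1, let $Z(s,t)$ mean that $R(s,\varphi,t)$ for some $\varphi$. By coherence, $Z^P=R_P\cap(S^P\times T)$. This is a branching bisimulation by Lemma 3.3, since $S^P$ is closed under the transitions of $\mathcal S_P$. ∎

The algorithm of [1] first deletes the states that no product reaches, and replaces $\theta(s,\alpha,s')$ by $\theta(s,\alpha,s')\wedge\varrho(s)$. This changes neither the sets $S^P$ nor the $P$-transitions from their states. By Lemma 4.2, it does not affect $\simeq_{cbf}$. We assume from now on that this preprocessing has been done.

A *cover* is a family of subsets of $S$, called *blocks*, whose union is $S$. Consider blocks $B,B'$ and a transition label $(\alpha,\psi)$ such that some product satisfies $\psi$. Three subsets of $B$ are defined in [1]:

- $\textit{non-neg}$ consists of the $s\in B$ that have, for each $P\models\varrho(s)\wedge\psi$, a path $s\Longrightarrow_P\hat s\xrightarrow{(\alpha)}_P s'$ with $s'\in B'$ whose part from $s$ to $\hat s$ stays in $B$.
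- $\mathit{pos}$ consists of the $s\in\textit{non-neg}$ for which $\psi$ implies $\varrho(s)$ and the last step can be taken to be an actual transition.
- $\mathit{neg}=B\setminus\textit{non-neg}$.

The block $B'$ *splits* $B$ for this label if $\mathit{pos}$ and $\mathit{neg}$ are both non-empty, and $\alpha\ne\tau$ or $B\ne B'$. A cover is *stable* if no block splits a block. The algorithm has three steps.

1. Start from $\{S\}$. While some block $B$ can be split, replace it by $B\setminus\mathit{neg}$ and $B\setminus\mathit{pos}$, omitting a part that is contained in another block.
2. Select a smallest subfamily $\mathcal B$ that covers $S$.
3. Return the FTS $\mathcal S_{\mathcal B}$ whose states are the blocks of $\mathcal B$ and whose initial state is a block containing $s_*$. Its constraints are
$$\theta_{\mathcal B}(B,\alpha,B')=\bigvee\{\theta(u,\alpha,u')\mid u\in B,\ u'\in B'\},$$
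except that $\tau$-loops are omitted.

A split preserves the covering property, as $\mathit{pos}\cap\mathit{neg}=\varnothing$. It replaces a block by at most two proper subsets, so $\sum_B3^{|B|}$ decreases and step 1 ends with a stable cover. Whether $B'$ splits $B$ does not depend on the other blocks, so $\mathcal B$ is stable too.

For $B,B'\subseteq S$, we write $B\overset{\alpha}{\leadsto}_P B'$ if *every* $s\in B^P$ has a path
$$s\Longrightarrow_P\hat s\xrightarrow{(\alpha)}_P s'\qquad\text{with }\hat s\in B\text{ and }s'\in B'.$$
The states on such a path all lie in $S^P$.

**Lemma 4.3.** *Let $B,B'$ be blocks of a stable cover. If $u\xrightarrow{\alpha}_P u'$ with $u\in B$ and $u'\in B'$, then $B\overset{\alpha}{\leadsto}_P B'$.*

*Proof.* If $\alpha=\tau$ and $B=B'$, take $s=\hat s=s'$. Otherwise, use the label $(\alpha,\psi)$ with $\psi=\theta(u,\alpha,u')$. By preprocessing, $\psi$ implies $\varrho(u)$, so this transition puts $u$ in $\mathit{pos}$. Stability gives $\mathit{neg}=\varnothing$. Since $P\models\psi$, every $s\in B^P$ has the required path. ∎

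This yields the half of [1, Thm. 12] that is true.

**Theorem 4.4.** *Let $\mathcal S$ be a finite, preprocessed FTS. Then $\mathcal S\simeq_{cbf}\mathcal S_{\mathcal B}$ for every stable cover $\mathcal B$. In particular, this holds for every output of the algorithm.*

*Proof.* We check that the membership relation $\{(s,B)\mid s\in B\in\mathcal B\}$ is a witness. Let $s\in B^P$. A transition $s\xrightarrow{\alpha}_P s'$ is matched by $B\xrightarrow{(\alpha)}_P B'$, for any block $B'$ containing $s'$. A transition $B\xrightarrow{\alpha}_P B'$ gives $B\overset{\alpha}{\leadsto}_P B'$ by Lemma 4.3, and hence a match from $s$. ∎

Stability asks that a transition be answered into *every* block containing its target, although one such block would do. To reach the minimum, we keep just those transitions between blocks that can be answered, and require that enough of them remain.

**Definition 4.5.** For a cover $\mathcal C$, the FTS $\mathcal S/\mathcal C$ has the blocks as states, a block containing $s_*$ as initial state, and constraints
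$$\theta^{\mathcal C}(B,\alpha,B')=\bigvee\{\chi(P)\mid B\overset{\alpha}{\leadsto}_P B'\}.$$
The cover is *closed* if, for all $P\in\mathcal P$, $B\in\mathcal C$, $s\in B^P$ and $s\xrightarrow{\alpha}_P s'$, there are blocks $\hat B\ni s$ and $B'\ni s'$ with $B\Longrightarrow_P\hat B\xrightarrow{(\alpha)}_P B'$ in $\mathcal S/\mathcal C$.

**Theorem 4.6** (corrected minimization theorem). *A finite, preprocessed FTS $\mathcal S$ has a closed cover. If $\mathcal C$ is a closed cover with the fewest blocks, then $\mathcal S\simeq_{cbf}\mathcal S/\mathcal C$, and no FTS $\mathcal T$ with $\mathcal S\simeq_{cbf}\mathcal T$ has fewer states than $\mathcal S/\mathcal C$.*

*Proof.* For any closed cover $\mathcal C$, membership is a witness for $\mathcal S\simeq_{cbf}\mathcal S/\mathcal C$. Transitions of states are matched by closedness, and transitions of blocks by the definition of $\leadsto$.

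Now let $Z$ be a witness for $\mathcal S\simeq_{cbf}\mathcal T$. For $t\in T$ put $B_t=\{s\mid Z(s,t)\}$. We claim that these sets, at most $|T|$ in number, form a closed cover.

Every state $s$ lies in some $S^P$. Matching a $P$-path from $s_*$ to $s$ step by step, starting from $Z(s_*,t_*)$, puts $s$ in some $B_t$. So the sets form a cover.

If $t\xrightarrow{\alpha}_P t'$, every $s\in B_t^P$ matches this transition, which says that $B_t\overset{\alpha}{\leadsto}_P B_{t'}$. Thus the map $t\mapsto B_t$ preserves $P$-transitions.

Finally, let $s\in B_t^P$ and $s\xrightarrow{\alpha}_P s'$. There is a match $t\Longrightarrow_P\hat t\xrightarrow{(\alpha)}_P t'$ with $s\in B_{\hat t}$ and $s'\in B_{t'}$. Its image under $t\mapsto B_t$ is the path that closedness requires.

The claim gives minimality. Applied to $\mathcal T=\mathcal S$, with the identity as witness, it also gives existence. ∎

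Closedness is decided by finitely many reachability tests. So we can compute a minimal FTS by trying covers with $1,2,\dots,|S|$ blocks and returning $\mathcal S/\mathcal C$ for the first closed cover $\mathcal C$.

## 5 Evaluation of the algorithm on two examples

Both examples have one feature $f$ and two products, $P=\{f\}$ and $Q=\varnothing$. Both are already preprocessed, have no $\tau$-transitions, and give each state at most one $a$-successor. For any stable cover of such a system, Lemma 4.3 has two consequences.

**(i)** If $s$ and $t$ share a block, $s\xrightarrow{a}_P s'$ and $t\xrightarrow{a}_P t'$, then $s'$ and $t'$ lie in exactly the same blocks.

**(ii)** Two states of $S^Q$ that share a block enable the same actions under $Q$.

For $n\ge3$, let $\mathcal S_n$ have states $0,\dots,n-1$ and $x$, initial state $0$, and transitions
$$i\xrightarrow{a|f}(i+1)\bmod n\quad(0\le i<n),\qquad\qquad 0\xrightarrow{b|\neg f}x.$$
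The product $P$ reaches exactly the cycle $C=\{0,\dots,n-1\}$, and $Q$ reaches exactly $0$ and $x$.

**Theorem 5.1.** *For $n\ge3$, there is an FTS $\mathcal T$ with two states such that $\mathcal S_n\simeq_{cbf}\mathcal T$. Every run of the algorithm of [1] on $\mathcal S_n$ returns at least $n$ states.*

*Proof.* Let $\mathcal T$ have initial state $r$ and transitions $r\xrightarrow{a|f}r$ and $r\xrightarrow{b|\neg f}y$. Relate all of $C$ to $r$, and $x$ to $y$. Under $P$, both sides perform $a$ forever. Under $Q$, both perform one $b$ and stop. So this relation is a witness.

Now consider any run. A split keeps two states of $B$ together in one of its parts unless one state is in $\mathit{pos}$ and the other in $\mathit{neg}$. In that case, some product satisfying $\psi$ reaches the state in $\mathit{neg}$. By the definition of $\mathit{pos}$, it reaches the other state as well. But no product reaches both $x$ and a state $i\in C\setminus\{0\}$. A part is omitted only if another block contains it, so each such $i$ shares a block with $x$ throughout step 1.

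Take the stable cover at the end of step 1. By (ii), $0$ shares no block with $x$. Suppose that distinct $i,j\in C$ share a block. Applying (i) repeatedly, $i+k$ and $j+k$, taken modulo $n$, lie in the same blocks for every $k\ge1$. For $k=n-i$, this says that $0$ and $j-i\not\equiv0$ lie in the same blocks. This is impossible, since $j-i$ shares a block with $x$ and $0$ does not.

Hence each block contains at most one state of $C$, and step 2 must keep at least $n$ blocks. ∎

The error lies in [1, Lemma 10], which claims that the algorithm finds a smallest stable semi-partition, that is, a smallest stable cover in which no block contains another. In $\mathcal S_n$, the partition $\{C,\{x\}\}$ is stable: all states of $C$ move into $C$ under $P$, and only one of them is reached by $Q$.

The proof of that lemma assumes that a block of a finer cover lies inside any block $B'$ that it meets. This can fail when blocks overlap. Here the first split produces $C$ and $B'=\{1,\dots,n-1,x\}$, and $C$ meets $B'$ without lying inside it.

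One might hope to repair the algorithm by searching all stable covers. The second example rules this out.

**Theorem 5.2.** *There is an FTS $\mathcal S$ with four states whose stable covers all have at least three blocks, although $\mathcal S\simeq_{cbf}\mathcal T$ for an FTS $\mathcal T$ with two states.*

*Proof.* Let $\mathcal S$ have initial state $0$ and transitions
$$0\xrightarrow{a|f}1\xrightarrow{a|f}2\xrightarrow{a|f}z\xrightarrow{a|f}z,\qquad 0\xrightarrow{b|\neg f}1\xrightarrow{c|\neg f}2\xrightarrow{b|\neg f}1.$$
Let $\mathcal T$ have initial state $r_0$ and transitions
$$r_0\xrightarrow{a|f}r_1\xrightarrow{a|f}r_0,\qquad r_0\xrightarrow{b|\neg f}r_1\xrightarrow{c|\neg f}r_0.$$
Relate $0,2,z$ to $r_0$, and relate $1,z$ to $r_1$. Under $P$, the unique $a$-steps lead from related pairs to related pairs. Under $Q$, the state $z$ is not reached, and both sides alternate $b$ and $c$ through related pairs. So this relation is a witness.

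In a stable cover, $1$ shares no block with $0$ or $2$, by (ii). Suppose that $0$ and $2$ share a block. By (i), $1$ and $z$ lie in the same blocks, and by (i) again, so do $2$ and $z$. Then $1$ and $2$ share a block, a contradiction. Thus $0$, $1$ and $2$ need three blocks. ∎

This also refutes [1, Lemma 11], by which the relation above would induce a stable semi-partition with $0$ and $2$ in a common block.

## 6 Concluding remarks

Reading the transfer condition one product at a time proves the projection theorem and, for finite FTS, the soundness of the reduction algorithm of [1]. That algorithm can therefore still be used to obtain a coherently bisimilar FTS, but its output can exceed the minimum by an arbitrarily large factor.

For finite FTS, the minimum is given by closed covers. The problem is NP-hard according to [1, Thm. 8], so a polynomial-time method is not to be expected. We leave open whether a SAT encoding of closed covers, like the one used for filters in [8], is practical for product lines.
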